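\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{On the Exact Accuracy Limit of Tracking Differentiators of Order at Least Three under Multiple Stochastic Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best long-run mean square accuracy of Han's tracking differentiator of any order $n\ge3$, over all nonlinearities satisfying the usual Lyapunov assumption. The signal has bounded derivatives up to a given order and is measured in stationary Ornstein--Uhlenbeck noise. The last equation of the differentiator is disturbed by colored and white noise, and the design may depend on the noise parameters. We prove that the differentiator can approximate every sufficiently smooth finite-window estimator that commutes with constant offsets and has linear growth. It follows that, for each of the first $n-1$ states whose target derivative is Lipschitz, the infimum of the worst-case error equals the minimax error over all causal estimators, however strong the internal disturbances are. We also compute the best tracking error of linear tracking differentiators. It is the same for all orders, and it is worse by a power of the noise bandwidth when the signal also has a bounded second derivative.
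\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} tracking differentiator (TD) of Han and Wang \cite{han1994} is the front end of active disturbance rejection control \cite{Han2009}. It consists of a chain of integrators closed by one static function $f$, and it was introduced to obtain derivatives without amplifying noise. Convergence as the gain tends to infinity is known for linear \cite{Guo2002}, nonlinear \cite{Guo2011} and finite-time stable \cite{Guo2013} designs. At finite gain, noise is suppressed at the price of phase lag. Much applied work tries to improve this compromise through the choice of $f$ \cite{zhang}, or by adding feedforward \cite{tian}.

Wu, Zhou, Guo and Deng \cite{Wu} studied a TD that receives colored input noise and is itself disturbed by colored and white noise. They bounded its high-gain tracking error by a multiple of the variance of the input noise. They suggested that the error cannot be made arbitrarily small, and they asked how much noise a TD can tolerate. Behind this lies the basic design question: how well can the best $f$ do, and is it better than a linear one?

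This paper makes three contributions, all for stationary noise with known parameters and signals with bounded derivative.

First, every TD order $n\ge3$ is universal. Any sufficiently smooth finite-window estimator, of linear growth and commuting with constant offsets, is approximated in mean square by a TD whose $f$ is smooth and satisfies the Lyapunov assumption of \cite{Wu}. The order stays fixed as the accuracy increases.

Second, this identifies the exact limit of the architecture. For the signal and its Lipschitz derivatives up to order $n-2$, the infimum over $f$ of the long-run worst-case mean square error is the minimax error of all causal estimators. No constant factor is lost, and the internal disturbances do not enter.

Third, nonlinearity is necessary. We find the best tracking error of linear TDs and show that raising their order does not improve it. For noise of fixed variance and bandwidth $\alpha_1\to\infty$, and signals with bounded first and $m$-th derivatives, $m\ge2$, it has order $\alpha_1^{-2/3}$. Nonlinear TDs reach $\alpha_1^{-2m/(2m+1)}$. When $m=2$ and internal white noise is present, order two already gives this rate.

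Optimal differentiation has been studied with other architectures. Under bounded noise, Seeber and Haimovich \cite{SH} construct worst-case optimal exact differentiators of every order as general causal operators. Levant and Livne \cite{LL} reject noise of small local average by adding filter states. The rate $2m/(2m+1)$ is classical in nonparametric statistics \cite{Tsy}. Here the architecture and its dimension are prescribed, and the benchmark is the exact minimax value.

Several ideas in the proofs have earlier sources. Boyd and Chua \cite{BC} approximate fading-memory filters by systems whose dimension grows with the accuracy. Branicky \cite{Bra} simulates automata by low-dimensional deterministic differential equations. Using a quantized control as a memory is the mechanism of Witsenhausen's counterexample \cite{Wit,MS}. Our second-order design uses the suppression of diffusion by a periodic potential \cite{LJ}. The new steps are to let the input noise clock and address an automaton stored in two states of the TD, and to enforce the Lyapunov assumption on a set that the noisy system rarely visits.

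Section \ref{S2} sets up the problem and Section \ref{S3} states the results, which are proved in the Appendices. Section \ref{S4} gives an example and Section \ref{S5} concludes.

\section{Problem formulation and preliminaries}\label{S2}

We write $|\cdot|$ for the Euclidean norm, $\ee_i$ for the coordinate vectors, $D=d/dt$, and $\|X\|_k=(\E|X|^k)^{1/k}$. Smooth means $C^\infty$. The constant $C$ may change from line to line.

Let $B_1,B_2,B_3$ be independent standard Brownian motions. Let $w_1,w_2$ be the independent stationary solutions of
\[
dw_i=-\alpha_iw_i\,dt+\alpha_i\sqrt{2\beta_i}\,dB_i,\qquad \alpha_i,\beta_i>0 .
\]
A deterministic signal $v$ is measured as $v^*=v+\sigma_1w_1$, where $\sigma_1\ne0$ throughout. The input noise has variance $\gamma=\sigma_1^2\alpha_1\beta_1$. With $\varsigma=\sigma_1\alpha_1\sqrt{2\beta_1}$,
\[
dv^*=(\dot v-\alpha_1\sigma_1w_1)\,dt+\varsigma\,dB_1 .
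\]
Put $y=x_1-v^*$ and $z=(y,x_2,\dots,x_n)$. The TD of order $n\ge2$ is
\begin{equation}\label{TD}
\begin{cases}
dx_i=x_{i+1}\,dt,\qquad 1\le i<n,\\
dx_n=f(z)\,dt+\sigma_2w_2\,dt+\sigma_3\,dB_3 ,
\end{cases}
\end{equation}
with $\sigma_2,\sigma_3\in\R$. It is started from the first measurement, so that $z(0)=0$. The condition on $f$ is that of \cite{Wu}.

{\bf Assumption (A1).} The function $f$ is locally Lipschitz, $f(0)=0$, and there are $V\in C^2(\R^n)$ and positive constants $\lambda_i,c_i$ with
\begin{gather*}
\lambda_1|z|^2\le V(z)\le\lambda_2|z|^2,\\
\sum_{i<n}z_{i+1}\partial_iV(z)+f(z)\partial_nV(z)\le-\lambda_3|z|^2,\\
|\partial_jV(z)|\le c_1|z|,\quad|\partial_j^2V(z)|\le c_2\qquad(j=1,n).
\end{gather*}

This excludes explosion, as in \cite[Lemma 3.1]{Wu}. Let $\mathcal F_n$ be the set of such $f$. Let $\mathcal F_n^0$ consist of its smooth members that agree with a linear function outside a compact set. A linear $f$ belongs to $\mathcal F_n$ exactly when its companion matrix is Hurwitz.

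\begin{remark}
If $f\in\mathcal F_n$ and $r>0$, then $r^nf(z_1,z_2/r,\dots,z_n/r^{n-1})$ is also in $\mathcal F_n$. Optimizing over $\mathcal F_n$ therefore includes tuning the usual gain $r$.
\end{remark}

Fix $M>0$ and $L\ge0$. Let $\mathcal V_1$ be the set of $M$-Lipschitz functions on $[0,\infty)$. For $m\ge2$, let $\mathcal V_m$ consist of those $v\in\mathcal V_1$ for which $v^{(m-1)}$ is $L$-Lipschitz. By the Landau--Kolmogorov inequality, $\dot v,\dots,v^{(m)}$ are bounded uniformly on $\mathcal V_m$. For a process $X$ depending on $v$, define the seminorms
\begin{align*}
[X]_k&=\limsup_{t\to\infty}\sup_{v\in\mathcal V_1}\|X(t)\|_k,\\
\langle X\rangle^2&=\limsup_{T\to\infty}\sup_{v\in\mathcal V_m}\frac1T\int_0^T\E|X(t)|^2dt .
\end{align*}
All processes in our constructions have second moments bounded on compact time intervals, uniformly in $v$, once they are expressed as errors. For these, $\langle X\rangle\le[X]_2$.

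A \emph{causal estimator} is a jointly measurable function $U(t,v^*|_{[0,t]})$, with no restriction on its memory or form. For $0\le j<m$ set
\[
\mathcal E_j(f)=\langle x_{j+1}-v^{(j)}\rangle^2,\qquad
\mathcal R_j=\inf_U\,\langle U-v^{(j)}\rangle^2 .
\]
The minimax error $\mathcal R_j$ depends only on the signal class and the input noise.

For $H>0$ and $t\ge H$ let
\[
I_t(s)=v^*(t-s)-v^*(t),\qquad 0\le s\le H .
\]
A \emph{window functional} is a process $\Psi(I_t)$, where $\Psi:C[0,H]\to\R$ is Borel and $|\Psi(I)|\le C(1+\sup|I|)$. A \emph{window estimator of class $C^d$} is a process $\hat v$ with $C^d$ paths such that $\hat v-v^*,\dot{\hat v},\dots,\hat v^{(d)}$ are window functionals for $t\ge H$. For instance, convolving a moving median or a moving polynomial fit with a smooth, compactly supported causal kernel of integral one gives such an estimator.

\section{Main results}\label{S3}

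The first result shows that Assumption (A1) hardly restricts what a TD does under noise.

\begin{lemma}\label{mask}
Let $f_0\in\mathcal F_n$ be linear and let $g$ be smooth and bounded. Suppose that $\sigma_3\neq0$, or that $g$ vanishes near the $z_1$-axis. Then there is a smooth compactly supported $\mu:\R^n\to[0,1]$ such that $f=f_0+\mu g\in\mathcal F_n^0$ and, along \eqref{TD},
\[
\varrho:=(f-f_0-g)(z)\quad\text{satisfies}\quad[\varrho]_4\le1 .
\]
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

It is thus enough to design $f_0+g$ so that it rejects one more internal disturbance $\varrho$.

\begin{theorem}\label{univ}
Let $n\ge3$ and let $\sigma_2,\sigma_3$ be arbitrary. For every window estimator $\hat v$ of class $C^{n-2}$ and every $\eps>0$, there is $f\in\mathcal F_n^0$ such that
\[
[x_{j+1}-\hat v^{(j)}]_2\le\eps,\qquad 0\le j\le n-2 .
\]
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

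\begin{theorem}\label{minimax}
Let $n\ge3$, $m\ge1$ and $0\le j\le\min\{m-1,n-2\}$. For all $\sigma_2,\sigma_3$,
\[
\inf_{f\in\mathcal F_n}\mathcal E_j(f)=\inf_{f\in\mathcal F_n^0}\mathcal E_j(f)=\mathcal R_j .
\]
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
This answers the tolerance question of \cite{Wu} when $f$ may be designed for the noise. For a target $E>0$, some $f\in\mathcal F_n$ has $\mathcal E_j(f)<E$ if and only if $\mathcal R_j<E$. The tolerable input noise is exactly that of an unrestricted causal estimator, and $\sigma_2,\sigma_3$ are subject to no limit. The function $f$ depends on $j$, the target, the signal class and the noise parameters. We do not claim that the infimum is attained.
\end{remark}

Order two is enough to reproduce an observer that follows ramps without lag.

\begin{theorem}\label{two}
Let $n=2$, $\sigma_3\ne0$ and $a,b>0$. Define
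\begin{equation}\label{obs}
\dot{\hat v}=\hat p-a(\hat v-v^*),\qquad \dot{\hat p}=-b(\hat v-v^*),
\end{equation}
with $\hat v(0)=v^*(0)$ and $\hat p(0)=0$. For every $\eps>0$ there is $f\in\mathcal F_2^0$ with
\[
\langle x_1-\hat v\rangle+\langle x_2+ay-\hat p\rangle\le\eps .
\]
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Finally, we compare these results with linear designs.

\begin{theorem}\label{lin}
(i) For every $n\ge2$, $m\ge1$ and all $\sigma_2,\sigma_3$,
\begin{equation}\label{linval}
\inf_{\text{linear }f\in\mathcal F_n}\mathcal E_0(f)
=\min_{\tau\ge0}\Big\{M^2\tau^2+\frac{\gamma}{1+\alpha_1\tau}\Big\}.
\end{equation}
For fixed $M,\gamma$ and $\alpha_1\to\infty$, this is asymptotic to $3(M\gamma/(2\alpha_1))^{2/3}$.

(ii) Let $m\ge2$ and $0\le j<m$. If $L=0$, then $\mathcal R_j=0$. If $L>0$, then $\mathcal R_j>0$, and for fixed $M,L,\gamma$,
\[
\mathcal R_j\asymp\alpha_1^{-2(m-j)/(2m+1)}\qquad(\alpha_1\to\infty).
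\]
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}
Part (ii) is the standard nonparametric calculation, included for comparison. For $L>0$ it confirms the error floor suggested in \cite{Wu}. For ramps ($L=0$), linear TDs still have the floor \eqref{linval}, whereas nonlinear TDs of order three have none.
\end{remark}

\section{An example}\label{S4}

Take $m=2$, and let $a=2/h$, $b=1/h^2$ in \eqref{obs}. The steady-state bias is at most $Lh^2$. The transfer function from $v^*$ to $\hat v$ has squared $H_2$ norm $5/(4h)$, and the noise spectrum is at most $2\gamma/\alpha_1$. For $\sigma_3\neq0$, Theorem \ref{two} gives
\[
\inf_{f\in\mathcal F_2}\mathcal E_0(f)\le\inf_{h>0}\Big\{L^2h^4+\frac{5\gamma}{2\alpha_1h}\Big\},
\]
which has the optimal order $\alpha_1^{-4/5}$ when $L>0$.

Let $M=10$, $L=1$, $\gamma=10^{-2}$ and $\alpha_1=10^3$. By \eqref{linval}, every linear TD of every order has $\mathcal E_0>3.3\times10^{-3}$. The choice $h=0.09$ shows that some second-order nonlinear TD has $\mathcal E_0<3.5\times10^{-4}$.

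\section{Concluding remarks}\label{S5}

From order three on, neither Han's architecture, nor Assumption (A1), nor additive noise in the last equation limits the long-run mean square accuracy of the states covered by Theorem \ref{minimax}. Linearity does limit it. A lower bound for these states that exceeds the minimax error must therefore impose some further condition on $f$.

The construction uses very large gains and a complicated $f$. It determines what is possible and is not proposed as a tuning rule. We leave open the best accuracy under a bound on the slope of $f$, the exact limit at order two, and the best accuracy of the last state $x_n$.

\begin{center}APPENDIX A: Proof of Lemma \ref{mask}\end{center}

\emph{Step 1: Rarely visited sets.}
For any $\mu$, the TD is a Hurwitz linear system with a bounded additional drift. Hence $\|z(t)\|_2\le C$ uniformly in $t,v,\mu$, and
\[
z(t)=z(t-u)-\varsigma\,\Delta B_1\ee_1+\sigma_3\,\Delta B_3\ee_n+X,
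\]
where $\Delta B_i=B_i(t)-B_i(t-u)$ and $\|X\|_2\le Cu$.

Let $F$ be a compact subset of a smooth hypersurface nowhere tangent to $\ee_1$. For small $\eps$, its $2\eps$-neighborhood meets each line parallel to $\ee_1$ in a set of length at most $C\eps$. Integrating first over $\Delta B_1$ and taking $u=\eps^{4/3}$, we obtain for $t\ge1$
\begin{equation}\label{thin}
\PP\{\operatorname{dist}(z(t),F)\le\eps\}\le \frac{C\eps}{\sqrt u}+\frac{Cu}{\eps}\le C\eps^{1/3},
\end{equation}
uniformly in $v,\mu$. If $\sigma_3\ne0$, the same argument with $B_3$ applies to compact subsets of $\{z_n=0\}$.

The hyperplane $\{f_0=0\}$ is not tangent to $\ee_1$, since the companion matrix $A$ of $f_0$ is invertible. Choose a smooth compactly supported $\mu_0$, with values in $[0,1]$, that vanishes near this hyperplane and, if $\sigma_3\ne0$, near $\{z_n=0\}$. By \eqref{thin} and Chebyshev's inequality, we can make $\PP\{\mu_0(z(t))\ne1\}$ as small as desired, for all $t\ge1$, $v$ and $\mu$. On the compact set $\mathcal K=\operatorname{supp}(\mu_0g)$, the vector $Az=(z_2,\dots,z_n,f_0(z))$ is parallel neither to $\ee_1$ nor to $\ee_n$.

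\emph{Step 2: Walls.}
By the flow-box theorem, cover $\mathcal K$ by finitely many open balls $O$ such that, near $\overline O$, the system $\dot z=Az$ has first integrals $\phi_1,\dots,\phi_{n-1}$ with independent gradients. Since $Az$ is not parallel to $\ee_1$, we may take linear combinations and small enough balls to ensure $\partial_1\phi_i\ne0$ for every $i$. For a mesh $\iota>0$, call the sets $\{z\in\overline O:\phi_i(z)\in\iota\mathbb Z\}$ \emph{walls}. Let $\mu=\mu_0\mu_1$, where $\mu_1$ is smooth, takes values in $[0,1]$ and vanishes on all walls.

Consider the noise-free system
\begin{equation}\label{nom}
\dot z=Az+(\mu g)(z)\ee_n .
\end{equation}
Inside $O$, a wall consists of trajectories of $\dot z=Az$, and these also solve \eqref{nom}. By uniqueness no solution crosses a wall there. Thus each $\phi_i$ varies by at most $\iota$ while a solution stays in $O$.

As $\iota\to0$, solutions of \eqref{nom} on $[0,1]$ converge to the linear solutions, uniformly in $\mu_1$ and in bounded initial data. Indeed, they are uniformly Lipschitz, and any subsequential limit satisfies $\dot z=Az+u(t)\ee_n$ almost everywhere. Outside $\mathcal K$ we have $u=0$. Inside each $O$ the $\phi_i$ are locally constant along the limit, so $\dot z$ is parallel to $Az$. On $\mathcal K$ this forces $u=0$ as well.

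\emph{Step 3: The Lyapunov function.}
Take a positive definite quadratic form with $V_0(e^Az)\le\theta V_0(z)$, $\theta<1$. Since $0\notin\mathcal K$, we have $|f(z)|\le C|z|$ uniformly in $\mu_1$. Solutions that meet $\mathcal K$ during $[0,1]$ therefore start in a fixed compact set avoiding $0$. By Step 2 we can fix $\iota$ so that all solutions satisfy $V_0(z(1))\le\frac{1+\theta}2V_0(z(0))$.

The flow $\Phi_t$ of \eqref{nom} then satisfies $|\Phi_Tz|\le|z|/2$ for some $T$. The smooth function $V(z)=\int_0^T|\Phi_tz|^2dt$ has derivative at most $-\frac34|z|^2$ along \eqref{nom}. It is positive away from $0$ and equals a positive definite quadratic form near $0$ and outside a compact set. Hence (A1) holds.

There are finitely many walls, and \eqref{thin} applies to each. Taking $\mu_1=1$ outside a sufficiently thin neighborhood of them gives $\E|\varrho(t)|^4\le\sup|g|^4\,\PP\{\mu(z(t))\ne1\}\le1$ for $t\ge1$. \hfill$\square$

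\begin{center}APPENDIX B: Proof of Theorem \ref{univ}\end{center}

Put $d=n-2$ and
\[
p=(D+1)^dx_1-v^*=y+\sum_{j=1}^d\binom dj x_{j+1}.
\]
The process $(D+1)^d\hat v-v^*$ is a window functional $\Psi(I_t)$, and
\[
(D+1)^d(x_1-\hat v)=p-\Psi(I_t).
\]
By stability of this equation, it suffices to make $[p-\Psi(I_t)]_2$ arbitrarily small.

\emph{Step 1: A bounded Lipschitz target.}
Let $u=v-v(t-H)$. By the Cameron--Martin formula, the law of $u+\sigma_1w_1$ on $[t-H,t]$ has a density with respect to that of $\sigma_1w_1$, with second moment
\begin{equation}\label{CM}
\exp\Big(\varsigma^{-2}\int(\dot u+\alpha_1u)^2ds\Big).
\end{equation}
This is bounded uniformly in $t$ and $v\in\mathcal V_1$. Bounded Lipschitz functions are dense in $L^4$ of the law of $I_t$ under $v=0$. The Cauchy--Schwarz inequality therefore gives a Lipschitz $\Psi_0$ and a constant $P\ge2$ with
\[
|\Psi_0|\le P-1,\qquad[\Psi(I_t)-\Psi_0(I_t)]_2\le\eps .
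\]

\emph{Step 2: A fast planar subsystem.}
For a large $K$ put $q=x_n/K$, $\xi=(p,q)$ and
\[
f_0=-K^2(p+2q),\qquad g=K^2c(y,\xi).
\]
The smooth function $c$, with $|c|\le P$, will be chosen in Step 5. We study the TD with drift $f_0+g+\varrho$, where $\varrho$ is bounded and adapted and $[\varrho]_4\le1$.

The characteristic polynomial of $f_0$ is $\lambda^n+2K\lambda^{n-1}+K^2(1+\lambda)^d$. As $K\to\infty$, $d$ roots tend to $-1$ and the other two are $-K(1+o(1))$. So it is Hurwitz for large $K$.

Let $Z=(z_1,\dots,z_d)$, and write $p=x_{d+1}+k\cdot Z$. Then
\begin{align*}
dZ&=(A_0Z+p\,\ee_d)\,dt-\ee_1\,dv^*,\\
d\xi&=K(\Lambda\xi+c\,\ee_2)\,dt+d\zeta,\qquad
\Lambda=\begin{pmatrix}0&1\\-1&-2\end{pmatrix},\\
d\zeta&=\big(k\cdot dZ,\ K^{-1}((\varrho+\sigma_2w_2)\,dt+\sigma_3\,dB_3)\big),
\end{align*}
where $A_0$ is the companion matrix of $(1+\lambda)^d$. The quantities $[Z]_4$ and $[\xi]_4$ are finite, and variation of constants gives
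\begin{gather*}
[Z]_4\le C(1+[\xi]_4),\\
[\xi]_4\le CP+CK^{-1}(1+[Z]_4+[\xi]_4)+CK^{-1/2}.
\end{gather*}
Hence, for $K\ge K_0$,
\begin{equation}\label{mom}
[Z]_4+[\xi]_4\le C_0 ,
\end{equation}
with $K_0,C_0$ independent of $c$ and $\varrho$.

We estimate the error at an arbitrary late instant. Relabel time so that this instant is $T$, where $T$ is a constant chosen in Step 3. ``Late'' means that \eqref{mom} and the bound on $\varrho$ hold pointwise on $[-1,T]$ with doubled constants. Fix $\vartheta>0$ with $(C_0+P)\vartheta^{1/4}\le\eps$. Call an event \emph{likely} if its probability is at least $1-\vartheta$, uniformly in $v$, the late instant, $\varrho$ and all subsequent design choices. We use three facts.

(a) The processes $Z,v^*,\zeta$ have drifts uniformly bounded in $L^4$ and bounded constant diffusion coefficients. Their moduli of continuity $\omega$ on $[0,T]$ therefore tend to zero in probability, uniformly. Also, $\sup|Z|$ over an interval of fixed length is bounded in $L^2$.

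(b) Put $\varpi(t)=\int_0^te^{K\Lambda(t-s)}d\zeta(s)$ and $\bar\xi=\xi-\varpi$. Then
\begin{equation}\label{fast}
\dot{\bar\xi}=K\big(\Lambda\bar\xi+c(y,\bar\xi+\varpi)\,\ee_2\big).
\end{equation}
Integration by parts gives
\[
\sup_{[0,T]}|\varpi|\le C\omega_\zeta(K^{-1/2})+Ce^{-\sqrt K/2}\omega_\zeta(T),
\]
which tends to zero in probability, uniformly, as $K\to\infty$.

(c) Let $\mathbb W$ be the law of $(\varsigma B(1+t))_{0\le t\le T}$, where $B$ is a standard Brownian motion. For Borel $\mathcal A\subset C[0,T]$,
\begin{equation}\label{ent}
\PP\{y\in\mathcal A\}\le\frac{C(T+1)}{\log(1/\mathbb W(\mathcal A))}.
\end{equation}
Indeed, $y(t)-y(-1)\max\{-t,0\}$ starts from zero at time $-1$, equals $y$ on $[0,T]$, and has drift bounded in $L^2$. The law of a Brownian motion plus an adapted drift $u$ has relative entropy at most $\frac12\E\int u^2$ with respect to Wiener measure \cite{Leh}. The entropy inequality for an event now gives \eqref{ent}. Thus a property of the path $y$ is likely if its $\mathbb W$-probability is close enough to one.

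\emph{Step 3: Recovering the input, and a reset time.}
The polynomial $Q(\lambda)=((1+\lambda)^d-1)/\lambda$ is Hurwitz, or is $1$ when $d=1$. We have
\begin{equation}\label{rec}
\begin{gathered}
Q(D)x_2=p-y,\\
I_t(s)=y(t)-y(t-s)-\int_{t-s}^tx_2(u)\,du .
\end{gathered}
\end{equation}
For $H_1\ge H+1$, solve the first equation with zero data at time $t-H_1$, substitute in the second, and apply $\Psi_0$. This defines a Lipschitz function $\Psi_1$ on $C[0,H_1]\times L^1[0,H_1]$, bounded by $P-1$, with
\begin{equation}\label{trunc}
|\Psi_1((y,p)|_{[t-H_1,t]})-\Psi_0(I_t)|\le Ce^{-H_1/C}|Z(t-H_1)| .
\end{equation}
Choose $H_1$, an integer $R\ge2$ and $C_1$ so that the following are likely, for any $T\ge H_1+3$:
\begin{itemize}
\item[E1.] The right side of \eqref{trunc} is at most $\eps$ for $t\in[T-1,T]$.
\item[E2.] $|y|<R-1$ on $\mathcal T=[T-H_1-2,T]$.
\item[E3.] $|Z(0)|+|\xi(0)|\le C_1$.
\end{itemize}
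On E3, equation \eqref{fast} gives $|\bar\xi|\le C_2$, independently of $T$ and $K$. Let $t_0$ be the first time $t\ge0$ with $|y(t)|\ge R+2$. If E3 holds and $|\varpi|\le1$, then \eqref{rec} bounds $x_2$ before $t_0$. Hence $|w_1(i+1)-w_1(i)|\le C_3$ for integers $0\le i\le\min\{t_0,T\}-1$, with $C_3$ independent of $T$. These increments form a stationary ergodic nondegenerate Gaussian sequence. We can thus fix $T$ so that the following is likely:
\begin{itemize}
\item[E4.] $|w_1(i+1)-w_1(i)|>C_3$ for some integer $0\le i\le T-H_1-4$.
\end{itemize}
Then E3, E4 and $|\varpi|\le1$ imply $t_0\le T-H_1-3$.

\emph{Step 4: An automaton clocked by the noise.}
Let $\eps'>0$ be small, depending only on the preceding choices. Choose an integer $N\ge\max\{2H_1,1/\eps'\}$ so that, with $h=H_1/N$, the following is likely:
\begin{itemize}
\item[E5.] $\omega_y(2h)+\omega_{v^*}(2h)\le\eps'$.
\end{itemize}
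Let $\delta\le\min\{\eps',1/4\}$ be the reciprocal of an integer, and put $J=\lceil\varsigma^2h/\delta^2\rceil$.

The automaton has a \emph{root} $o$ and finitely many other states. Each of the latter consists of a level $l\in\delta\mathbb Z\cap(-R,R)$, a counter modulo $J$, and a register. The register holds $N+1$ levels and $N$ outputs from $\delta\mathbb Z\cap[1-P,P-1]$. Such a state has two \emph{moves}, to the levels $l\pm\delta$. A move to $\pm R$ leads to the root. Any other move updates the level and advances the counter. The root has two moves, to the levels $\pm(R-\delta)$ with zero counter and zero register.

A move that advances the counter to zero is a \emph{tick}. At a tick, the new level is appended to the register and the oldest level is dropped. Let $\bar y$ interpolate the stored levels linearly at $0,h,\dots,Nh$. Let $\bar p$ take the stored outputs as its values on the $N$ intervening intervals. The number $\Psi_1(\bar y,\bar p)$, rounded toward zero to $\delta\mathbb Z$, is then appended as the newest output, and the oldest output is dropped.

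Give each move $e$ a \emph{threshold} $a_e$ within $\delta^2$ of its new level, with all thresholds distinct. Give the states distinct numbers $p_s\in[-P,P]$ as follows. Put $p_o=0$. For $s\ne o$, take $p_s$ within $4\delta$ of the newest output of $s$ and at distance at least $3\delta$ from its level.

The \emph{run} $S(t)$ starts at the root at time $t_0$. It makes a move available in its current state when $y$ hits the threshold of that move. The run is a causal function of the path $y$, and it makes finitely many moves before $T$. At the root $|y|\ge R-\delta-\delta^2$, so on E2 the run avoids the root throughout $\mathcal T$.

Under $\mathbb W$, continued beyond $T$, each holding time outside the root is a Brownian exit time. Its conditional mean is $\varsigma^{-2}\delta^2(1+O(\delta))$ and its conditional second moment is $O(\delta^4)$. By Doob's inequality, the largest deviation of the sum of the first $i$ such times from $i\delta^2/\varsigma^2$, over $i\le2\varsigma^2(T+1)/\delta^2$, is $O(\delta)$ in $L^2$. By (c), we can fix $\delta$ so that the following is likely:
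\begin{itemize}
\item[E6.] On any subinterval of $[t_0,T]$ where the run avoids the root, consecutive ticks are $h\pm N^{-3}$ apart, and every stretch of length $2h$ contains a tick.
\end{itemize}

\emph{Step 5: Storing the automaton in $\xi$.}
Let $U_e=(a_e-\eta,a_e+\eta)$ and $U=\bigcup_eU_e$. Take $\eta\le\delta/2$ so small that these intervals have disjoint closures. A \emph{visit} to $U_e$ is a component of $\{t\in[0,T]:y(t)\in U_e\}$. Choose $\eta$, then $\eta'<\eta/2$, then $\tau\le1$, so that the following are likely:
\begin{itemize}
\item[E7.] $y(T)\notin U$, and $y$ spends time at most $\eps'$ in $U$.
\item[E8.] For each $e$, every visit to $U_e$ that comes within $\eta'$ of $a_e$ hits $a_e$.
\item[E9.] $\omega_y(\tau)\le\eta'/2$.
\end{itemize}
This is possible by (a) and (c). For E8, note that a continuous path has only finitely many visits that come within $\eta/2$ of a threshold. Each path therefore satisfies E8 for all small $\eta'$.

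Put $\xi_s=(p_s,0)$. For constant $c$, the flow of \eqref{fast} does not increase Euclidean distances, since $\Lambda+\Lambda^\top\le0$. For a move $e$ from $s$ to $s'$, the orbit from $\xi_s$ with $c=p_{s'}$ is
\[
\xi_{s'}+(p_s-p_{s'})\,\mathrm e^{-u}(1+u,-u),\qquad u\ge0 .
\]
Its closure $\Gamma_e$ meets the line $q=0$ only at $\xi_s$ and $\xi_{s'}$. By the choice of the $p_s$, we have $|y-p_s|\ge\delta$ while the run is in $s$, and also for $y\in\overline U_e$ whenever $e$ enters or leaves $s$. Thus $\Gamma_e$ is disjoint from the compact set
\[
O_e=\{\xi_{s''}:s''\ne s,s'\}\cup(\overline U_e\times\{0\}).
\]
Fix $\rho>0$ so that $10\rho$ is smaller than $\delta$, than all distances between the $\xi_s$, and than every $\operatorname{dist}(\Gamma_e,O_e)$.

Choose smooth functions as follows.
\begin{itemize}
\item $\chi:\R^2\to[0,1]$ equals $1$ for $|\xi|\le2\rho$ and $0$ for $|\xi|\ge3\rho$.
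\item $c_0:\R\to[-P,P]$ equals $p_{s'}$ on $U_e$ when $e$ leads to $s'$, and vanishes for $|y|\ge R+\frac12$.
\item $\theta_s:\R\to[0,1]$ vanishes for $|y|\ge R+1$ and within $\eta'/2$ of the two thresholds of $s$. It equals $1$ where $|y|\le R+\frac12$ and $y$ is at least $\eta'$ from both.
\end{itemize}
Define
\begin{multline*}
c(y,\xi)=\big(1-\chi(\xi-(y,0))\big)\\
\times\Big(c_0(y)+\sum_s\theta_s(y)\chi(\xi-\xi_s)(p_s-c_0(y))\Big).
\end{multline*}
Then $|c|\le P$. On the $z_1$-axis we have $\xi=(y,0)$, so $g$ vanishes near that axis.

Now fix $K$ so large that the following is likely:
\begin{itemize}
\item[E10.] $|\varpi|\le\rho/2$ on $[0,T]$.
\end{itemize}
Require also that, for constant $c=p_s$, the flow of \eqref{fast} bring the ball $|\bar\xi|\le C_2$ within $\rho$ of $\xi_s$ in time $\tau$. Let $f\in\mathcal F_n^0$ be given by Lemma \ref{mask}.

We claim that, on E1--E10,
\begin{equation}\label{track}
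|\bar\xi(t)-\xi_{S(t)}|\le\rho\quad\text{if }t_0+\tau\le t\le T,\ y(t)\notin U .
\end{equation}
On $[t_0,t_0+\tau]$ we have $|y|\ge R+1$, so $c=0$. This proves \eqref{track} at $t_0+\tau$.

Suppose that \eqref{track} holds at a time when $y\notin U$ and the run is in $s$. Until $y$ comes within $\eta'$ of a threshold $a_e$ of $s$, the run stays in $s$, and $c=p_s$ whenever $|\bar\xi-\xi_s|\le3\rho/2$. Hence $\bar\xi$ stays within $\rho$ of $\xi_s$.

Consider the rest of that visit to $U_e$, where $e$ leads to $s'$. By E8 the run makes the move $e$. It makes no other move, because $U_e$ contains no other threshold. Whenever $4\rho<\operatorname{dist}(\bar\xi,\Gamma_e)<5\rho$, the point $\xi$ is more than $3\rho$ from $\xi_s$ and from $O_e$. Then $c=p_{s'}$, and the distance to $\Gamma_e$ does not increase. Therefore $\bar\xi$ stays within $4\rho$ of $\Gamma_e$.

By E9, $y$ stays within $\eta'/2$ of $a_e$ for time $\tau$ after hitting it. During this time $\theta_s=0$, so $c=p_{s'}$, and $\bar\xi$ arrives within $\rho$ of $\xi_{s'}$. It remains there until the visit ends. Induction on the moves proves \eqref{track}.

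\emph{Step 6: The error at time $T$.}
Work on E1--E10, and let $t_*$ be the last tick before $T$. Then $T-t_*\le2h\le1$. The last $N+1$ ticks lie in $\mathcal T$, each within $N^{-2}\le h$ of the corresponding point $t_*-H_1+ih$.

Compare the functions $\bar y,\bar p$ formed at $t_*$ with $y,p$ on $[t_*-H_1,t_*]$. By \eqref{track} and E7,
\begin{align*}
\sup|\bar y-y|&\le\delta+\omega_y(2h),\\
\int|\bar p-p|&\le(4\delta+2\rho)H_1+\frac{2P(N+1)}{N^2}\\
&\quad+(C_2+P+1)\eps' .
\end{align*}
Moreover,
\begin{gather*}
|p(T)-\Psi_1(\bar y,\bar p)|\le2\rho+5\delta,\\
\sup|I_{t_*}-I_T|\le2\omega_{v^*}(2h).
\end{gather*}
Together with \eqref{trunc}, these give $|p(T)-\Psi_0(I_T)|\le\eps+C\eps'$, where $C$ depends only on Steps 1--3. We take $\eps'=\eps/C$ in Step 4.

The exceptional event has probability at most $10\vartheta$. By \eqref{mom} and H\"older's inequality, it contributes at most $4\eps$ to the $L^2$ norm. Hence $[p-\Psi(I_t)]_2\le7\eps$. \hfill$\square$

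\begin{center}APPENDIX C: Proof of Theorem \ref{minimax}\end{center}

Averaging $x_{j+1}(t)$ over the independent disturbances $(w_2,B_3)$ gives a causal estimator. By Jensen's inequality, $\mathcal E_j(f)\ge\mathcal R_j$. By Theorem \ref{univ}, it remains to find smooth window estimators with $\langle\hat v^{(j)}-v^{(j)}\rangle^2$ arbitrarily close to $\mathcal R_j$.

\emph{Step 1: Bounded corrections.}
Choose a causal $U$ and a horizon $H$ such that
\begin{equation}\label{block}
\sup_{v\in\mathcal V_m}\frac1H\int_0^H\E|U(s,v^*)-v^{(j)}(s)|^2ds<\mathcal R_j+\eps .
\end{equation}
Write $U=U_0$ if $j\ge1$, and $U=v^*(s)+U_0$ if $j=0$. We may assume $|U_0|\le A$ for a large $A$. For $j\ge1$, clipping reduces the loss because $v^{(j)}$ is bounded. For $j=0$, it increases the expected loss by at most $4\E(\sigma_1^2w_1^2;\,|\sigma_1w_1|>A)$.

\emph{Step 2: Invariance.}
We use the averaging idea of the Hunt--Stein theorem. Replace $U_0$ by
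\[
\frac1{2B}\int_{-B}^BU_0(s,v^*-v^*(0)+b)\,db .
\]
If $v(0)$ stood in place of $v^*(0)$, Jensen's inequality would preserve \eqref{block}, because $\mathcal V_m$ is invariant under adding constants. The two expressions differ by at most $A|\sigma_1w_1(0)|/B$. So \eqref{block} still holds for large $B$, and $U_0$ now depends only on increments.

For $t\ge H$ put
\[
u(t)=\frac1H\int_0^HU\big(s,v^*(t-s+\cdot)\big)\,ds .
\]
The noise is stationary and $\mathcal V_m$ is closed under forward time shifts. Jensen's inequality and Fubini's theorem therefore give $\langle u-v^{(j)}\rangle^2\le\mathcal R_j+\eps$. The process $u$, or $u-v^*$ when $j=0$, is a bounded window functional.

Let $\kappa$ be a smooth probability density supported in a short interval $(0,\eta)$. Since $v^{(j)}$ is uniformly Lipschitz, $F=\kappa*u-v^{(j)}$ satisfies $\langle F\rangle^2\le\mathcal R_j+2\eps$ for small $\eta$. For $j=0$, take $\hat v=\kappa*u$.

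\emph{Step 3: Integration without drift.}
For $j\ge1$ put $\bar v=\kappa*v^*$ and $e=\bar v-v$. The processes $e,\dots,e^{(j)}$ are bounded in mean square. Let $Q_k$ be the monic Hurwitz polynomial of degree $j$ with $|Q_k(\mathrm i\omega)|^2=\omega^{2j}+k^{2j}$, that is, the Butterworth polynomial. Let $G$ be the impulse response of $1/Q_k$, and set
\[
\hat v=\bar v+G*(\kappa*u-\bar v^{(j)}).
\]
Up to exponentially decaying transients,
\[
\hat v^{(j)}-v^{(j)}=\frac{D^j}{Q_k(D)}\Big(F+\big(Q_k(D)-D^j\big)e\Big).
\]
The causal filter $D^j/Q_k(D)$ has $L^2$ gain at most one, and the coefficients of $Q_k(D)-D^j$ are $O(k)$ as $k\to0$. Hence $\langle\hat v^{(j)}-v^{(j)}\rangle\le\langle F\rangle+Ck$.

Fix a small $k$ and cut off $G$ smoothly at a large time. This changes $G^{(j)}$ by an arbitrarily small amount in $L^1$, so the change in the error is arbitrarily small. The resulting $\hat v$ is a smooth window estimator. \hfill$\square$

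\begin{center}APPENDIX D: Proof of Theorem \ref{two}\end{center}

Put $f_0=-ax_2-by$ and $p=x_2+ay$. For a smooth compactly supported $g$, let $f$ be given by Lemma \ref{mask}. Then
\[
\dot x_1=p-ay,\qquad dp=(-by+g+\varphi)\,dt+\nu\,dW .
\]
Here $W$ is a Brownian motion, $\nu^2=\sigma_3^2+a^2\varsigma^2$, and $\varphi=\varrho+\sigma_2w_2-a(\dot v-\alpha_1\sigma_1w_1)$. Thus $[\varphi]_4\le C$ independently of $g$.

For $A>0$ define
\begin{gather*}
\mathcal I(A)=\frac1{2\pi}\int_0^{2\pi}e^{A\cos\theta}d\theta,\qquad
h(\theta)=\frac{e^{-A\cos\theta}}{\mathcal I(A)},\\
\Pi(\theta)=\int_0^\theta(h(s)-1)\,ds .
\end{gather*}
The function $\Pi$ is periodic. Let $0<\delta\le1$, $\theta=p/\delta$ and $\chi=\chi_0(\sqrt\delta\,y,\sqrt\delta\,p)$. Here $\chi_0:\R^2\to[0,1]$ is smooth, compactly supported, and equal to one on the unit disk. Put $h_\chi=1+\chi(h(\theta)-1)$, which is positive, and define $g$ by
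\[
h_\chi(-by+g)+\frac{\nu^2}{2\delta}\chi h'(\theta)=-by .
\]
Then $g$ is smooth and compactly supported. Where $\chi=1$, the design is
\[
f_0+g=-ax_2-b\,\mathcal I(A)e^{A\cos\theta}y-\frac{\nu^2A}{2\delta}\sin\theta .
\]

Below, $C_A$ may depend on $A$ but not on $\delta$. For $\tilde p=p+\delta\chi\Pi(\theta)$, we have $|\tilde p-p|\le C_A\delta$. It\^o's formula gives
\begin{equation}\label{pt}
d\tilde p=-by\,dt+h_\chi(\varphi\,dt+\nu\,dW)+dX,
\end{equation}
where $dX=\delta\Pi\,d\chi+(h-1)\,d\chi\,dp$. On the support of $\chi$,
\begin{gather*}
|y|+|p|\le C\delta^{-1/2},\qquad |g|\le C_A/\delta,\\
|\nabla\chi|\le C\sqrt\delta,\qquad|\nabla^2\chi|\le C\delta .
\end{gather*}
So the drift and diffusion coefficients of $X$ have $[\cdot]_2$ seminorm at most $C_A\sqrt\delta$. The pair $(y,\tilde p)$ thus solves a fixed Hurwitz system with inputs of size $C_A$. It follows that $[y]_2+[p]_2\le C_A$, and that $\PP\{\chi\ne1\}\le C_A\delta$ at late times.

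Put $\bar h=\int h^3/\int h^{-1}=\mathcal I(3A)/\mathcal I(A)^5$, with integrals over one period. The equation
\[
\tfrac12\nu^2\,h\,(\psi'/h)'=h^4-\bar h
\]
has a smooth periodic solution. The drift of $\delta^2\psi(\theta)$ is
\[
h_\chi^4-\bar h+O\big(C_A\delta(|y|+|\varphi|)+C_A\mathbf 1_{\chi\ne1}\big).
\]
Since $\psi$ is bounded, averaging in time yields
\[
\langle h_\chi^2\rangle^2\le\bar h+C_A\delta .
\]

Finally, subtract \eqref{obs} from the equations for $(x_1,\tilde p)$. The difference solves a fixed Hurwitz system driven by $p-\tilde p$ and the last two terms of \eqref{pt}. The It\^o isometry and the Cauchy--Schwarz inequality give
\[
\langle x_1-\hat v\rangle+\langle p-\hat p\rangle\le C(\bar h+C_A\delta)^{1/4}+C_A\sqrt\delta .
\]
Since $\mathcal I(A)\sim e^A/\sqrt{2\pi A}$, we have $\bar h\to0$ as $A\to\infty$. Choose $A$ large and then $\delta$ small. \hfill$\square$

\begin{center}APPENDIX E: Proof of Theorem \ref{lin}\end{center}

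(i) We first show that a real nonconstant Hurwitz polynomial $\Delta$ with $\Delta(0)=1$ satisfies
\begin{equation}\label{unc}
\frac1{2\pi}\int_\R\frac{d\omega}{|\Delta(\mathrm i\omega)|^2}\ge\frac1{2\Delta'(0)} .
\end{equation}
For a real, stable, strictly proper rational function $G$, the Dirichlet integral gives $\int_\R\omega^{-1}\operatorname{Im}G(\mathrm i\omega)\,d\omega=-\pi G(0)$. Apply this to $1/\Delta(\lambda)$ and to $(1-\Delta(-\lambda)/\Delta(\lambda))/\lambda$. With $\phi=\arg\Delta(\mathrm i\omega)$, we obtain
\[
\int_\R\frac{\sin\phi}{\omega|\Delta|}\,d\omega=\pi,\qquad
\int_\R\frac{\sin^2\phi}{\omega^2}\,d\omega=\pi\Delta'(0).
\]
The Cauchy--Schwarz inequality proves \eqref{unc}.

A linear TD has transfer function $1/\Delta$ from $v^*$ to $x_1$, with $\Delta$ as above. Put $\tau=\Delta'(0)$. The ramp $v=Mt$ produces a steady bias of size $M\tau$. The input noise has spectrum $(2\gamma/\alpha_1)|1+\mathrm i\omega/\alpha_1|^{-2}$. Applying \eqref{unc} to $(1+\lambda/\alpha_1)\Delta(\lambda)$ shows that it contributes variance at least $\gamma/(1+\alpha_1\tau)$. The internal disturbances are independent of it and can only add variance. This proves the lower bound in \eqref{linval}.

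Conversely, take $\tau>0$ and $\Delta=(1+\tau\lambda)(1+\lambda/k)^{n-1}$. Its impulse response is positive, so the steady-state bias is at most $M(\tau+(n-1)/k)$. The input noise contributes at most $\gamma/(1+\alpha_1\tau)$. The internal disturbances pass through $\tau k^{1-n}/\Delta$, and their contribution vanishes as $k\to\infty$. This proves \eqref{linval}. The asymptotic formula follows by minimizing over $\tau$.

(ii) Take a smooth kernel supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,m-1$, and rescale it to width $h$. The $j$-th derivative of its convolution with $v^*$ has mean square error at most
\[
C\Big(L^2h^{2(m-j)}+\frac{\gamma}{\alpha_1h^{2j+1}}\Big).
\]
For $L=0$ let $h\to\infty$. For $L>0$ take $h=\alpha_1^{-1/(2m+1)}$.

For the lower bound, let $\psi\ne0$ be smooth and supported in $(0,1)$. For $h\le1$ put
\[
v(t)=ah^m\sum_{i\ge0}s_i\,\psi(t/h-i),
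\]
with independent uniform signs $s_i$ and a fixed $a>0$ so small that $v\in\mathcal V_m$. Given the other signs, the two values of $s_i$ give Gaussian laws of the whole record. As in \eqref{CM}, their squared Cameron--Martin distance is at most
\[
Ch^{2m+1}(\alpha_1^2+h^{-2})/(\alpha_1\gamma).
\]
The mean posterior variance of $s_i$ is bounded below by a positive decreasing function of this quantity. Summing over $i$ gives $\mathcal R_j\ge c\,h^{2(m-j)}$ with $c>0$. When $\alpha_1\ge1$ and $h=\alpha_1^{-1/(2m+1)}$, the distance is bounded, so $c$ is independent of $\alpha_1$. \hfill$\square$

\end{document}
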